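# On the Entropy of Multivariate Archimedean Copulas with a Given Kendall Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate Value-at-Risk (VaR) of Cousin and Di Bernardino is explicit for Archimedean copulas, which are commonly fitted through the Kendall distribution. We determine how much dependence such a fit can create. Let $I$ denote relative entropy with respect to independence. In every dimension $d\ge3$, an Archimedean copula $A$ with the same Kendall distribution as a copula $C$ satisfies
$$I(A)\le(d-1)I(C)+(d-2)\log(1+I(C))+\mathrm{const}(d),$$
and both coefficients are optimal. We then show that an Archimedean copula with finite $I$ is the unique maximum-entropy copula once the Kendall distributions of all its margins, and their conditional versions given one component, are prescribed. For $d=3$ we prove that the conditional versions cannot be omitted. The underlying identity also yields an approximate McNeil–Nešlehová representation for every copula with finite $I$. For risks with finite variance, it approximates each component of the VaR by a non-decreasing curve, with an explicit bound on the error averaged over risk levels.

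## Introduction

The capital assigned to one risk of a portfolio should reflect its dependence on the other risks. Building on the quantile curves of Embrechts and Puccetti (2006), Cousin and Di Bernardino (2013) proposed for this purpose the vector $\mathbb E[\mathbf X\mid F(\mathbf X)=\alpha]$, where $F$ is the distribution function of the portfolio $\mathbf X$. For Archimedean copulas they computed it and proved that it increases with $\alpha$, using the representation of McNeil and Nešlehová (2009). They closed by asking for an extension of this representation to a general copula.

In practice the true copula $C$ is replaced by an Archimedean copula $A$. A standard way to choose $A$ is to match the Kendall distribution, that is, the law of $F(\mathbf X)$ (Genest and Rivest, 1993). This law determines $A$: see Genest *et al.* (2011) for $d=3$ and Dietrich (2026) for $d\ge4$. Identifiability does not tell us whether the substitution is reasonable. One would like to know whether $A$ contains dependence that is absent from $C$, and how far the resulting VaR is from the true one. We measure dependence by the relative entropy $I$ with respect to independence (Joe, 1989).

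For $d=2$, the first question can be settled by combining two known results. Kenyon *et al.* (2020, Section 5) express the entropy of a bivariate copula through its "insertion measures", which are the laws of $C(U_1,U_2)$ given $U_1$. Butucea *et al.* (2018) find the maximum-entropy law of an ordered vector with given margins. Together these give $I(A)\le I(C)$, and we claim no novelty for this case. The minimum-information property of the Frank copula under fixed Kendall's tau (Sukeda and Sei, 2024) is closely related. The argument uses the fact that $\partial_2C(U_1,U_2)$ is always uniform. The corresponding variable has no universal law when $d\ge3$.

In this paper we treat all dimensions $d\ge3$. Let $M_d(x)$ be the supremum of $I(A)$ over the Archimedean copulas that share their Kendall distribution with some copula $C$ such that $I(C)\le x$. We prove that $M_d(x)\ge(d-1)x$ for every $x>0$, and that
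$$M_d(x)=(d-1)x+(d-2+o(1))\log x\qquad(x\to\infty).$$
Thus an Archimedean fit can multiply even a weak dependence by nearly $d-1$, and for strong dependence this factor is asymptotically the worst possible.

We also identify data that restore the maximum-entropy property. Every Archimedean copula with finite $I$ is the unique maximum-entropy copula for the Kendall distributions of its sub-portfolios together with their conditional versions. For $d=3$, prescribing the Kendall distribution and all bivariate margins is not enough. Finally, for any copula with finite $I$, we construct from univariate Kendall distributions a Markov chain that approximates $[U_1\mid C(\mathbf U)=\alpha]$ and is exact for Archimedean copulas.

Section 1 collects definitions and known facts. Section 2.1 proves the basic identity and Section 2.2 treats Archimedean copulas. The estimates of $M_d$ are in Section 2.3, the maximum-entropy results in Section 2.4, and the application to the VaR in Section 2.5. Remaining questions are listed in the conclusion.

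## 1. Basic notions and preliminaries

### Information of a copula

The *information* of a copula $C$ with density $c$ is $I(C)=\int c\log c\in[0,\infty]$. We put $I(C)=\infty$ if there is no density. The entropy of $C$ is $-I(C)$.

We use the following standard properties of relative entropy. It is non-negative and convex, obeys the chain rule, decreases under measurable maps, and dominates $\int(\sqrt{dP}-\sqrt{dQ})^2$. The negative part of $\log(dP/dQ)$ is $P$-integrable.

### Kendall distribution functions

Let $\mathbf U\sim C$. For $J\subset\{1,\dots,d\}$, let $C_J$ be the corresponding margin, $W_J=C_J(\mathbf U_J)$, and $K_J$ the distribution function of $W_J$. For $J=\{1,\dots,k\}$ we write $C_k,W_k,K_k$. Then
$$U_1=W_1\ge W_2\ge\dots\ge W_d.$$
The *Kendall distribution* of $C$ is $K=K_d$, the law of $W=W_d$. For an absolutely continuous distribution function $K$ on $[0,1]$ with $K(t)\ge t$, put
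$$H(K)=\int_0^1K'\log K',\qquad G(K)=-\int_0^1\log(K(t)-t)\,dt.$$
Both quantities lie in $[0,\infty]$.

**Definition 1.1 (Conditional Kendall distributions).** Let $C$ be absolutely continuous, $|J|\ge2$ and $j\in J$. The *conditional Kendall distribution* of $J$ given $j$ is the law of $T_{J,j}=\partial_jC_J(\mathbf U_J)$. Here $\partial_jC_J$ is obtained by integrating the density of $C_J$ in the other coordinates.

Given $U_j=v$, the variable $T_{J,j}$ follows the Kendall distribution of the conditional copula of $\mathbf U_{J\setminus\{j\}}$. In particular, it is uniform when $|J|=2$. We write $T_k=T_{\{1,\dots,k\},k}$.

**Definition 1.2 (Cousin and Di Bernardino, 2013).** Let $\mathbf X$ have copula $C$ and continuous margins $F_i$ with finite means. Its *lower-orthant VaR* has components
$$\underline{\rm VaR}^i_\alpha(\mathbf X)=\mathbb E[F_i^{-1}(U_i)\mid W=\alpha],$$
defined for $K$-almost every $\alpha$.

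### Archimedean copulas

**Proposition 1.1 (McNeil and Nešlehová, 2009).** *The $d$-dimensional Archimedean copulas are the functions $A(\mathbf u)=\psi(\phi(u_1)+\dots+\phi(u_d))$, where*
$$\psi(x)=\mathbb E(1-x/R)_+^{d-1}$$
*for a positive random variable $R$, $\phi=\psi^{-1}$ and $\phi(0)=\inf\{x:\psi(x)=0\}$. If $\mathbf U\sim A$, then*
$$\boldsymbol\xi:=(\phi(U_1),\dots,\phi(U_d))\overset d=R\,\mathbf S,$$
*with $\mathbf S$ uniform on the unit simplex and independent of $R$.*

*The copula $A$ has a density if and only if $R$ has one. In that case $\psi^{(d-1)}$ is locally absolutely continuous on $(0,\infty)$, and any $k$ coordinates of $\boldsymbol\xi$ have density $|\psi^{(k)}|(x_1+\dots+x_k)$.*

We take $R=\sum\xi_i$ and $\mathbf S=\boldsymbol\xi/R$. Then $W=\psi(R)$ and $R=\phi(W)$. Hence $A$ has a density if and only if its Kendall distribution has one.

## 2. Information and Kendall distributions in dimension $d$

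### 2.1. An information identity

In this section $C$ is absolutely continuous, $c_k$ is the density of $C_k$, and $2\le k\le d$. We write $\mathbf U'=(U_1,\dots,U_{k-1})$. For $k=2$, the following change of variables is that of Kenyon *et al.* (2020).

**Lemma 2.1.** *We have $T_k>0$ almost surely. Given $\mathbf U'$, the variable $W_k$ has a density $p_k(\cdot\mid\mathbf U')$ on $[0,W_{k-1}]$, and*
$$\frac{c_k(\mathbf U',U_k)}{c_{k-1}(\mathbf U')}=p_k(W_k\mid\mathbf U')\,T_k\quad\text{a.s.}\tag{1}$$

*Proof:* For almost every $v$, the function $\tau(\cdot,v)=\partial_kC_k(\cdot,v)$ is the distribution function of the density $c_k(\cdot,v)$. Its zero set is a lower set. The interior of this set is covered by countably many boxes $[\mathbf 0,\mathbf y]$ of mass zero, and its boundary is Lebesgue-null. Hence $T_k>0$ almost surely.

For fixed $\mathbf u'$, the map $v\mapsto C_k(\mathbf u',v)$ is non-decreasing and absolutely continuous, with derivative $\tau(\mathbf u',v)$. It sends the measure $\tau(\mathbf u',v)\,dv$ to Lebesgue measure on $[0,C_{k-1}(\mathbf u')]$. Up to a null set, it is injective on $\{\tau(\mathbf u',\cdot)>0\}$, and this set carries the conditional law of $U_k$. Changing variables gives (1). $\Box$

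In particular, every $K_k$ is absolutely continuous. Put
$$g_k(t)=K_k(t)-K_{k-1}(t)=\mathbb P(W_k\le t<W_{k-1}),\qquad
\omega_k(w,w')=\int_w^{w'}\frac{K_{k-1}'(t)}{g_k(t)}\,\mathbf 1_{\{g_k(t)>0\}}\,dt.$$

Almost surely, $[W_k,W_{k-1}]$ lies in a single component of the open set $\{g_k>0\}$. Indeed, the non-empty interval $(W_k,W_{k-1})$ almost surely misses a countable dense subset of $\{g_k=0\}$, and therefore all of this set. Its two ends almost surely avoid the countably many endpoints of components.

For $w<w'$ in the same component, define
$$q_k(w\mid w')=\frac{K_k'(w)}{g_k(w')}\,e^{-\omega_k(w,w')},$$
and put $q_k=0$ otherwise. This is the kernel of the maximum-entropy ordered pair of Butucea *et al.* (2018). It is a probability density in $w$ whenever $g_k(w')>0$, because
$$\partial_w\big[g_k(w)e^{-\omega_k(w,w')}\big]=K_k'(w)e^{-\omega_k(w,w')}$$
and $g_k$ vanishes at the left end of the component.

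We introduce four quantities with values in $[0,\infty]$:
$$I_k=\mathbb E\log\frac{c_k(\mathbf U',U_k)}{c_{k-1}(\mathbf U')},\qquad \Lambda_k=-\mathbb E\log T_k,$$
$$G_k=-\int\log g_k\,dK_{k-1},\qquad D_k=\mathbb E\log\frac{p_k(W_k\mid\mathbf U')}{q_k(W_k\mid W_{k-1})}.$$
By the chain rule, $I(C)=\sum_{k=2}^dI_k$. We call $D(C)=\sum_{k=2}^dD_k$ the *deficit* of $C$. It depends on the ordering of the coordinates.

**Proposition 2.1.** *For every absolutely continuous copula and $2\le k\le d$,*
$$I_k+\Lambda_k+1=H(K_k)+G_k+D_k.\tag{2}$$

*Proof:* By (1) and the definition of $q_k$, almost surely
$$\log\frac{c_k}{c_{k-1}}-\log T_k+\omega_k(W_k,W_{k-1})=\log K_k'(W_k)-\log g_k(W_{k-1})+\log\frac{p_k}{q_k}.$$
Each of the six terms, taken with its sign, has an integrable negative part. We may therefore take expectations term by term. By Tonelli's theorem,
$$\mathbb E\,\omega_k(W_k,W_{k-1})=\int_{\{g_k>0\}}\frac{\mathbb P(W_k\le t<W_{k-1})}{g_k(t)}\,dK_{k-1}(t)=1.\qquad\Box$$

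For $k=2$ we have $\Lambda_2=1$ and $G_2=G(K_2)$. Since $K_{\{i,j\}}\le K$, it follows that
$$I(C_{\{i,j\}})\ge G(K)-2\qquad(i\ne j).\tag{3}$$

For $k\ge3$ the term $\Lambda_k$ depends on the copula. We control it by applying (2) to conditional copulas.

**Corollary 2.1.** *There are constants $a_k$ such that, whenever $I(C_k)<\infty$,*
$$-\mathbb E\log W_k\le(k-1)\big[I(C_k)+\log(1+I(C_k))\big]+a_k\qquad(k\ge1),\tag{4}$$
$$\Lambda_k\le(k-2)\big[I_k^*+\log(1+I_k^*)\big]+a_{k-1}\qquad(k\ge2),\tag{5}$$
*where $I_k^*=I(C_k)-\sum_{i<k}I(C_{\{i,k\}})\in[0,I(C_k)]$.*

*Proof:* Inequality (4) holds for $k=1$ with $a_1=1$. Assume it for all copulas of dimension $k-1$.

Let $C^v$ be the copula of $\mathbf U'$ given $U_k=v$. The conditional density of $\mathbf U'$ is $c_k(\cdot,v)$, with margins $c_{\{i,k\}}(\cdot,v)$. Hence $\int_0^1I(C^v)\,dv=I_k^*$. Applying (4) to $C^v$ and using Jensen's inequality gives (5).

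Write $I=I(C_k)$. By (2) and (5),
$$H(K_k)\le y:=(k-1)I+(k-2)\log(1+I)+a_{k-1}+1.$$
For $0<\beta<1$, the relative entropy of $K_k'$ with respect to the density $\beta w^{\beta-1}$ is non-negative. This gives
$$H(K_k)\ge\log\beta+(1-\beta)\,\mathbb E(-\log W_k).$$
Taking $\beta=1/(y+2)$, we obtain $-\mathbb E\log W_k\le y+\log(y+2)+2$. Since $\log(y+2)-\log(1+I)$ is bounded above by a constant depending only on $k$, this proves (4). $\Box$

Consequently, if $I(C)<\infty$, all terms in (2) are finite and
$$D(C)=I(C)-\sum_{k=2}^d\big[H(K_k)+G_k-\Lambda_k-1\big].\tag{6}$$
The sum involves only univariate distributions.

### 2.2. Archimedean copula case

**Proposition 2.2.** *Suppose that $p_k(w\mid\mathbf U')=b(w)/B(W_{k-1})$ for $w<W_{k-1}$, where $b\ge0$ and $B(t)=\int_0^tb$. Then $p_k(\cdot\mid\mathbf U')=q_k(\cdot\mid W_{k-1})$ and $D_k=0$. This holds for every absolutely continuous Archimedean copula, with $B=|\psi^{(k-1)}|\circ\phi$ and $B(0)=0$.*

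*Proof:* Put $n(t)=\int_t^1dK_{k-1}/B$. Then $K_k'=bn$ and $g_k=Bn$. On a component of $\{g_k>0\}$ we have $dK_{k-1}/g_k=-dn/n$, so that $e^{-\omega_k(w,w')}=n(w')/n(w)$. Hence $q_k(w\mid w')=b(w)/B(w')$ there, which proves the first claim.

For an Archimedean copula, Proposition 1.1 gives, for $w\le W_{k-1}$,
$$\mathbb P(W_k\le w\mid\mathbf U')=\frac{|\psi^{(k-1)}(\phi(w))|}{|\psi^{(k-1)}(\phi(W_{k-1}))|}.\qquad\Box$$

For the rest of this section let $d\ge3$, so that $\psi$ is convex and continuously differentiable. Put
$$\lambda(t)=\phi(t)\,|\psi'(\phi(t))|,\qquad h_d=-\mathbb E\log S_1=\sum_{j=1}^{d-1}\frac1j.$$
Convexity gives $0<\lambda\le1$ on $(0,1)$.

If $A$ has a density $a$, then $R$ has density $K'(\psi(r))|\psi'(r)|$. Multiplying by $(d-1)!\,r^{1-d}$ gives the density of $\boldsymbol\xi$, and therefore
$$a(\mathbf U)=(d-1)!\;K'(W)\,\lambda(W)\prod_{i=1}^d\frac{S_i}{\lambda(U_i)}.\tag{7}$$

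**Proposition 2.3.** *Let $A$ be an Archimedean copula of dimension $d\ge3$ with Kendall distribution $K$.*

*(i) If $0<s<t<1$ and $K(r)-r\ge\delta>0$ on $[s,t]$, then*
$$\phi(s)/\phi(t)\le e^{h_d/\delta},\qquad\lambda(t)\ge(t-s)e^{-h_d/\delta}.$$

*(ii) If $K$ is absolutely continuous, then*
$$I(A)\le H(K)+(d-1)\,G(K)+(d-1)\log h_d+\log(d-1)!.$$

*Proof:* We have $K(t)-t=\mathbb P(\xi_1<\phi(t)\le R)$. The substitution $x=\phi(t)$ turns $dt/\lambda(t)$ into $dx/x$, so
$$\int_0^1\frac{K(t)-t}{\lambda(t)}\,dt=\mathbb E\log\frac R{\xi_1}=h_d.\tag{8}$$
Thus $\log(\phi(s)/\phi(t))=\int_s^tdr/\lambda(r)\le h_d/\delta$. By convexity, $|\psi'(\phi(t))|\ge(t-s)/\phi(s)$. This proves (i).

For (ii) we may assume $G(K)<\infty$. Jensen's inequality and (8) give
$$-\int_0^1\log\lambda\le G(K)+\log h_d.$$
In (7) we have $S_1\lambda(W)/\lambda(U_1)=\psi'(R)/\psi'(\xi_1)\le1$, and $S_i\le1$ for $i\ge2$. Taking logarithms and expectations gives (ii). $\Box$

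We also need to know that an Archimedean fit exists. The recursion in the next proof is that of Genest *et al.* (2011).

**Proposition 2.4.** *Let $d\ge3$, and let $K$ be the distribution function of an atomless law on $[0,1]$ with $K(t)>t$ on $(0,1)$. Then $K$ is the Kendall distribution of a $d$-dimensional Archimedean copula.*

*Proof:* Let $W\sim K$. Let $\lfloor nW\rfloor/n$ have atoms $0=w_1<\dots<w_N$, masses $\pi_j$, and distribution function $K^n\ge K$.

Put $r_1=1$. Given $r_1>\dots>r_{j-1}$, the function $r\mapsto\sum_{i<j}\pi_i(1-r/r_i)^{d-1}$ decreases on $[0,r_{j-1}]$ from $K(w_j)>w_j$ to $w_{j-1}$. Let $r_j\in(0,r_{j-1})$ be the point where it equals $w_j$. The radial law $\sum\pi_j\delta_{r_j}$ defines a generator with $\psi_n(r_j)=w_j$, whose Kendall distribution is therefore $K^n$.

Rescale so that $\phi_n(1/2)=1$. By Proposition 2.3(i), $\log\phi_n(t)$ is bounded in $n$ for each $t\in(0,1)$. Hence the laws of the $\xi_i^n$, and those of $R^n=\sum_i\xi_i^n$, are tight in $(0,\infty)$. Along a subsequence, $R^n$ converges in law to a positive variable $R$. The generators then converge pointwise to the continuous generator $\psi$ of $R$, and uniformly by monotonicity. So $\psi_n(R^n)$ converges in law to $\psi(R)$, which must have law $K$. $\Box$

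### 2.3. Comparison of a copula and its Archimedean fit

**Definition 2.1.** For $x>0$, let $M_d(x)$ be the supremum of $I(A)$ over all pairs $(A,C)$ of $d$-dimensional copulas with the same Kendall distribution such that $A$ is Archimedean and $I(C)\le x$.

**Theorem 2.1.** *Let $d\ge3$. There is a constant $\gamma_d$ such that, for every $x>0$,*
$$(d-1)x\;\le\;M_d(x)\;\le\;(d-1)x+(d-2)\log(1+x)+\gamma_d.$$
*Moreover, $M_d(x)=(d-1)x+(d-2+o(1))\log x$ as $x\to\infty$.*

*Proof:* Throughout, $O(1)$ denotes a quantity bounded in terms of $d$ alone.

*Step 1: the upper bound.* Let $I=I(C)<\infty$. Then $K$ is absolutely continuous. By (3), $G(K)$ is finite and
$$I_d^*\le I-(d-1)(G(K)-2).$$
By (2), $H(K)\le I+\Lambda_d+1$. Inserting (5), we obtain
$$H(K)+(d-1)(d-2)\,G(K)\le(d-1)I+(d-2)\log(1+I)+O(1).\tag{9}$$
Since $d\ge3$, the left side is at least $H(K)+(d-1)G(K)$. Proposition 2.3(ii) gives the upper bound.

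*Step 2: a block with a concentrated Kendall distribution.* Let $u\ge1$ and $\eta=1/u$. Let $Q$ be the Clayton copula with generator $\psi(x)=(1-x)_+^{d-1+\eta}$, and $K_Q$ its Kendall distribution. Its radial part is ${\rm Beta}(d,\eta)$, with density
$$f_R(r)=\frac{\eta(\eta+1)\cdots(\eta+d-1)}{(d-1)!}\,r^{d-1}(1-r)^{\eta-1}.$$
Hence $\mathbb E\log R=O(1)$ and
$$-\mathbb E\log(1-R)=\sum_{j=0}^{d-1}\frac1{\eta+j}=u+O(1).$$
Each $\xi_i$ is ${\rm Beta}(1,d-1+\eta)$ and has bounded entropy. Therefore
$$\begin{aligned}
I(Q)&=\mathbb E\log|\psi^{(d)}(R)|+O(1)=u-\log u+O(1),\\
H(K_Q)&=\mathbb E\log\frac{f_R(R)}{|\psi'(R)|}=(d-1)u-\log u+O(1).
\end{aligned}\tag{10}$$
Let $\kappa$ bound the absolute values of these two remainders.

*Step 3: moving the block to a positive level.* Fix $m\in(0,1)$ and put $\ell(v)=(1-m)v+m\mathbf 1_{\{v>1/2\}}$. Define $\mathbf U$ as follows.

- With probability $1-m$, let $U_i=\ell(V_i)$, with $V_1,\dots,V_d$ independent and uniform.
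- With probability $m$, let $U_i=(1-m)/2+m\tilde V_i$, with $\tilde{\mathbf V}\sim Q$.

The margins are uniform and the two parts live on disjoint sets. The resulting copula $C$ satisfies
$$I(C)=mI(Q)+(d-1)\,{\rm ent}(m),\qquad{\rm ent}(m)=-m\log m-(1-m)\log(1-m).\tag{11}$$

Put $\alpha_m=(1-m)2^{-d}$. In the two cases above we have, respectively,
$$W=(1-m)\prod_iV_i+m\mathbf 1_{\{\min_iV_i>1/2\}},\qquad W=\alpha_m+mQ(\tilde{\mathbf V}).$$
Let $\Delta=[\alpha_m,\alpha_m+m]$. The probability $\pi_m=\mathbb P(W\in\Delta)$ does not depend on $u$, and $\pi_m\to0$ as $m\to0$. Using only the first part of the mixture,
$$K(t)-t\ge\mathbb P(U_2\le t<U_1)\ge\tfrac12(1-m)\min(t,1-t).$$

By Proposition 2.4 there is an Archimedean copula $A$ with Kendall distribution $K$. Let $a$ be its density, and let $\lambda$ now refer to $A$. Proposition 2.3(i) with $s=\alpha_m/2$ gives
$$\lambda\ge\lambda_m:=\frac{\alpha_m}2\exp\Big(-\frac{4h_d}{(1-m)\alpha_m}\Big)\quad\text{on }\Delta.$$
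This bound does not depend on $u$, and it stays away from zero as $m\to0$.

*Step 4: the information of $A$.* Take expectations under $A$. By Jensen's inequality,
$$\mathbb E[\log a;\,W\notin\Delta]\ge(1-\pi_m)\log(1-\pi_m)\ge-\pi_m.$$
By (7), the bound $\lambda\le1$, and the independence of $\mathbf S$ and $W$,
$$\mathbb E[\log a;\,W\in\Delta]\ge\int_\Delta K'\log K'+\pi_m(\log\lambda_m-dh_d).$$
On $\Delta$, the density $K'(t)$ is the sum of $K_Q'((t-\alpha_m)/m)$ and a non-negative function. The function $y\log y$ is superadditive and at least $-1$, so $\int_\Delta K'\log K'\ge mH(K_Q)-m$. Altogether,
$$I(A)\ge mH(K_Q)-r(m),\qquad r(m)=m+\pi_m(1+dh_d-\log\lambda_m),\tag{12}$$
and $r(m)\to0$ as $m\to0$.

*Step 5: conclusion.* If $x\ge m(1+\kappa)+(d-1)\,{\rm ent}(m)$, choose $u\ge1$ such that
$$m(u-\log u+\kappa)+(d-1)\,{\rm ent}(m)=x.$$
By (10)–(12), $I(C)\le x$ and
$$M_d(x)\ge(d-1)x+m(d-2)\log u-\big[dm\kappa+(d-1)^2{\rm ent}(m)+r(m)\big].$$
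For fixed $x$, letting $m\to0$ gives $M_d(x)\ge(d-1)x$. For fixed $m$ we have $u\sim x/m$ as $x\to\infty$, so
$$\liminf_{x\to\infty}\frac{M_d(x)-(d-1)x}{\log x}\ge m(d-2).$$
Letting $m\to1$ and using Step 1 completes the proof. $\Box$

The same estimates characterize the Kendall distributions of copulas with finite information.

**Corollary 2.2.** *Let $d\ge3$. A distribution function $K$ on $[0,1]$ with $K(t)\ge t$ is the Kendall distribution of a $d$-dimensional copula with finite information if and only if its law is absolutely continuous and $H(K)+G(K)<\infty$.*

*Proof:* Necessity follows from Lemma 2.1 and (9).

Conversely, if $G(K)<\infty$, the components of $\{t:K(t)>t\}$ have lengths $l_i$ with $\sum l_i=1$. Rescale $K$ on the $i$-th component to a distribution function $K^i$ on $[0,1]$, and let $A^i$ be given by Proposition 2.4. The ordinal sum of the $A^i$ has Kendall distribution $K$ and information $\sum l_i[I(A^i)-(d-1)\log l_i]$. This is finite by Proposition 2.3(ii), because
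$$H(K)=\sum l_iH(K^i),\qquad G(K)=\sum l_i\,[G(K^i)-\log l_i].\qquad\Box$$

### 2.4. Maximum entropy with respect to conditional Kendall distributions

**Theorem 2.2.** *Let $A$ be an Archimedean copula of dimension $d\ge2$ with $I(A)<\infty$. Let $C$ be an absolutely continuous copula such that, for all $J$ with $|J|\ge2$ and all $j\in J$,*
$$K_J^C=K_J^A\qquad\text{and}\qquad\mathbb E\log T^C_{J,j}\ge\mathbb E\log T^A_{J,j}.\tag{13}$$
*Then $I(C)\ge I(A)+D(C)$ for every ordering of the coordinates, and $I(C)=I(A)$ only if $C=A$.*

*In particular, $A$ is the unique maximum-entropy copula among those with the same distributions $K_J$ and the same conditional Kendall distributions.*

*Proof:* The terms $H(K_k)$ and $G_k$ are the same for $A$ and $C$, and they are finite by (2) and (5). We have $D(A)=0$ by Proposition 2.2, and $\Lambda_k^C\le\Lambda_k^A<\infty$. Summing (2) over $k$ gives the inequality.

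Suppose that $I(C)=I(A)$. Then every $D_k$ vanishes, for every ordering. We prove $C_J=A_J$ by induction on $k=|J|$, the case $k=1$ being trivial.

Let $B=|\psi^{(k-1)}|\circ\phi$, which is continuous and non-decreasing on $[0,1)$. Under $C$, let $\boldsymbol\xi=(\phi(U_i))_{i\in J}$ have density $f$ and survival function
$$\Gamma(\mathbf x)=C_J\big((\psi(x_i))_{i\in J}\big).$$
Write $s=\sum_ix_i$ and fix $j\in J$. The kernels $q_k$ of $A$ and $C$ coincide. Since $D_k=0$, Proposition 2.2 shows that the distribution function of $W_J$ given $\mathbf U_{J\setminus\{j\}}$ is $B(\cdot)/B(W_{J\setminus\{j\}})$. This conditional law is atomless and $W_J$ is monotone in $U_j$. Using the induction hypothesis, we get
$$\mathbb P(\xi_j>x_j\mid\xi_i=x_i,\ i\ne j)=\frac{B(\Gamma(\mathbf x))}{B(\psi(s-x_j))}.$$
By the induction hypothesis again, the denominator is the density of $(\xi_i)_{i\ne j}$. Hence
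$$\int_{x_j}^\infty f(\mathbf x_{-j},y)\,dy=B(\Gamma(\mathbf x))\quad\text{for a.e. }\mathbf x.$$
Where the denominator vanishes, both sides are zero, because $\Gamma(\mathbf x)\le\psi(s-x_j)$.

Thus all first partial derivatives of the continuous function $B\circ\Gamma$ equal $-f$, in the sense of distributions. It follows that $B\circ\Gamma$ is constant on each open simplex $\{\sum_ix_i=s\}$. If one coordinate tends to zero within this simplex, then $\Gamma\to\psi(s)$ by the induction hypothesis. Therefore $B\circ\Gamma=|\psi^{(k-1)}(s)|$ and $f=|\psi^{(k)}(s)|$. This means that $C_J=A_J$. $\Box$

**Example 1.** Condition (13) does not force $C=A$. Let $\psi(x)=h(e^{-x})$, where $h$ is the generating function of a positive integer-valued variable, as in the Joe family or the Frank family with positive parameter. Let $P$ be an absolutely continuous bivariate copula, other than independence, with the Kendall distribution of independence. One obtains such a $P$ from the insertion measures of Kenyon *et al.* (2020), by a small, smooth, compactly supported perturbation of the joint density of $(W_1,W_2)$ that preserves both margins.

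Let $C$ be the copula of a vector $\mathbf V$ with distribution function $h(P(v_1,v_2)v_3\cdots v_d)$. The density of $\mathbf V$ is a linear combination of $\partial_1\partial_2P$ and $\partial_1P\,\partial_2P$, with coefficients depending on $(P,v_3,\dots,v_d)$. For bounded $\beta$, the substitution $t=P(v_1,v_2)$ gives
$$\iint\beta(P)\,\partial_1P\,\partial_2P=\int_0^1\beta(t)\,(K_P(t)-t)\,dt.$$
So the law of $(W_2,U_3,\dots,U_d)$ is the same under $C$ and $A$.

If $J\supset\{1,2\}$, the variables $W_J$, $T_{J,j}$ for $j\ge3$, and $T_{J,j}/T_{\{1,2\},j}$ for $j\le2$ are fixed functions of this vector. All other margins of $C$ are those of $A$. Since $T_{\{1,2\},j}$ is uniform, (13) holds with equality.

For $d=2$ the second condition in (13) is automatic. For $d=3$ it cannot be removed, even if the bivariate margins are completely prescribed.

**Proposition 2.5.** *There exist a trivariate Archimedean copula $A$ and a copula $C$, with the same bivariate margins and the same Kendall distribution, such that $I(C)<I(A)<\infty$.*

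*Proof: Step 1: a non-convex functional.* Consider
$$\Phi(L)=\int_0^2L''\log\big(L''\sqrt{2L}\big)\,dw.$$
Let $\nu\ge0$ be smooth, supported in $[1,1+1/N]$, with integral $N\ge2$. Put
$$L_0(w)=w^{4/3}+\int_0^w(w-y)\nu(y)\,dy.$$
Fix a smooth function $\mu$, compactly supported in $(1/2,2)$ and equal to $1$ on $[1,3/2]$. Then
$$\frac{d^2}{d\varepsilon^2}\Phi(L_0+\varepsilon\mu)\Big|_{\varepsilon=0}=\int\Big(\frac{\mu''^2}{L_0''}+\frac{\mu\mu''}{L_0}-\frac{L_0''\mu^2}{2L_0^2}\Big)dw.$$
The first two terms are bounded uniformly in $N$. On the support of $\nu$ we have $L_0\le3$, so the third contributes at most $-N/18$. Fix $N$ so that the sum is negative.

Let $\Omega$ be the closed disc of radius $1/10$ centred at $(1/3,1/3)$. Let $\chi\not\equiv0$ be smooth, radial about this centre, supported in the interior of $\Omega$, and of integral zero. Put $L_{\mathbf z}=L_0+\varepsilon\chi(\mathbf z)\mu$. By Taylor's formula, we can fix $\varepsilon>0$ so small that $L_{\mathbf z}$ and $L_{\mathbf z}''$ are positive on $(0,\infty)$ and
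$$\int_\Omega\big[\Phi(L_{\mathbf z})-\Phi(L_0)\big]\,d\mathbf z<0.\tag{14}$$

*Step 2: the two copulas.* Define $Y(t,\mathbf z)$ by
$$t=\int_2^Y(2L_{\mathbf z}(w))^{-1/2}\,dw.$$
It reaches zero at a point $t_0(\mathbf z)<0$ that depends smoothly on $\mathbf z$. Just to the right of this point it equals $(\sqrt2/3)^3(t-t_0(\mathbf z))^3$. Extend it by zero to the left.

Then $Y$ is $C^2$, with locally bounded third derivatives. For $t>t_0(\mathbf z)$,
$$Y_{ttt}=L_{\mathbf z}''(Y)\,Y_t=L_{\mathbf z}''(Y)\sqrt{2L_{\mathbf z}(Y)},$$
and this lies between two positive constants when $t_0(\mathbf z)<t\le0$. Let $Y_0(t)$ be the function obtained in the same way from $L_0$. We have $Y=Y_0$ if $t\ge0$ or $\mathbf z\notin\Omega$.

For large $\rho$ and $\mathbf x\in\mathbb R_+^3$, put
$$t=\rho-x_1-x_2-x_3,\qquad\mathbf z=(x_1,x_2)/\rho,\qquad\Gamma(\mathbf x)=Y(t,\mathbf z).$$
Then
$$f:=-\partial_1\partial_2\partial_3\Gamma=Y_{ttt}-\rho^{-1}(Y_{ttz_1}+Y_{ttz_2})+\rho^{-2}Y_{tz_1z_2},\tag{15}$$
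which is non-negative for large $\rho$. So $\Gamma/Y_0(\rho)$ is a survival function. Let $C$ be its survival copula.

Let $A$ be obtained in the same way from $Y_0$. It is Archimedean, with generator $\psi(s)=Y_0(\rho-s)/Y_0(\rho)$. Both joint densities on $\mathbb R_+^3$ are bounded and compactly supported, so $I(A)$ and $I(C)$ are finite. The two survival functions agree outside $\mathcal L=\{t\le0,\ \mathbf z\in\Omega\}$, and $\mathcal L$ does not meet the coordinate planes. Hence $A$ and $C$ have the same bivariate margins.

*Step 3: comparison.* The function $Y$ is even in each of $z_1-1/3$ and $z_2-1/3$. Each term of (15) other than $Y_{ttt}$ is odd in at least one of them. Since $d\mathbf x=\rho^2\,dt\,d\mathbf z$, we get, for bounded measurable $\beta$,
$$\int_{\mathcal L}\beta(\Gamma)f\,d\mathbf x=\rho^2\int_\Omega\int_0^2\beta(w)L_{\mathbf z}''(w)\,dw\,d\mathbf z=\rho^2|\Omega|\int_0^2\beta L_0''.$$
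The right side does not depend on $\varepsilon$, so the two Kendall distributions are exactly equal. Finally,
$$\int_{\mathcal L}f\log f=\rho^2\Big[\int_\Omega\Phi(L_{\mathbf z})\,d\mathbf z+O(1/\rho)\Big].$$
The two laws have the same margins and the same normalizing constant. So (14) gives $I(C)<I(A)$ for large $\rho$. $\Box$

### 2.5. Behavior of the multivariate VaR for a general copula

We now turn to the question of Cousin and Di Bernardino. Let $C$ be absolutely continuous, and let $E_2,\dots,E_d$ be independent standard exponential variables. For $\alpha\in(0,1)$, define
$$Z_d^\alpha=\alpha,\qquad Z_{k-1}^\alpha=\inf\{t\in[Z_k^\alpha,1]:\omega_k(Z_k^\alpha,t)\ge E_k\},\qquad k=d,\dots,2,\tag{16}$$
with $\inf\emptyset=1$. This chain depends only on $K_2,\dots,K_d$.

For an Archimedean copula,
$$g_k=\frac{\phi^{k-1}|\psi^{(k-1)}(\phi)|}{(k-1)!},\qquad\frac{dK_{k-1}}{g_k}=-(k-1)\frac{d\phi}{\phi}.$$
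Thus $\phi(Z_1^\alpha)=\phi(\alpha)\prod_{k=2}^de^{-E_k/(k-1)}$, and the product is ${\rm Beta}(1,d-1)$. This is the McNeil–Nešlehová representation of $[U_1\mid W=\alpha]$.

**Proposition 2.6.** *Let $\mathbf X$ have continuous margins and a copula $C$ with $I(C)<\infty$. Suppose that $X_1$ has finite standard deviation $\sigma$, and put $v_\alpha=\mathbb E\,F_1^{-1}(Z_1^\alpha)$. Then $v_\alpha$ is non-decreasing in $\alpha$, and*
$$\int_0^1\big|\underline{\rm VaR}^1_\alpha(\mathbf X)-v_\alpha\big|\,dK(\alpha)\le2\sigma\sqrt{D(C)},$$
*where $D(C)$ is given by (6).*

*Proof:* Each step of (16) is non-decreasing in its starting point, which proves the monotonicity.

Let $(Z_1,\dots,Z_d)$ be the Markov chain with $Z_1$ uniform and transition densities $q_k$. If $Z_{k-1}\sim K_{k-1}$, then $(Z_k,Z_{k-1})$ has density
$$K_k'(w)\,\partial_{w'}\big(1-e^{-\omega_k(w,w')}\big)$$
for $w<w'$ in the same component of $\{g_k>0\}$. Its integral in $w'$ is a probability density bounded by $K_k'$, and therefore equal to $K_k'$. So $Z_k\sim K_k$, and the backward transition is (16). Given $Z_d=\alpha$, the variable $Z_1$ thus has the law of $Z_1^\alpha$.

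By the chain rule and convexity, the relative entropy of $(W_1,\dots,W_d)$ with respect to $(Z_1,\dots,Z_d)$ is at most $\sum_kD_k$. The same bound holds for the laws $P$ of $(U_1,W)$ and $P^*$ of $(Z_1,Z_d)$. Both have a uniform first margin and second margin $K$.

Put $y(u)=F_1^{-1}(u)-\mathbb EX_1$. The integral in the statement is at most
$$\int|y|\,|dP-dP^*|\le\Big(2\int y^2\,(dP+dP^*)\Big)^{1/2}\Big(\int\big(\sqrt{dP}-\sqrt{dP^*}\big)^2\Big)^{1/2}\le2\sigma\sqrt{D(C)}.\qquad\Box$$

The other components are treated by reordering the coordinates, and the upper-orthant VaR by passing to $-\mathbf X$. Combining Proposition 2.6 with Theorem 2.2 bounds the error of the Archimedean formula.

**Corollary 2.3.** *Let $A$ and $C$ satisfy the assumptions of Theorem 2.2. Let $\mathbf X$ have copula $C$ and continuous margins with finite standard deviations $\sigma_i$. Then, with $S\sim{\rm Beta}(1,d-1)$,*
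$$\int_0^1\Big|\underline{\rm VaR}^i_\alpha(\mathbf X)-\mathbb E\,F_i^{-1}\big(\psi(S\phi(\alpha))\big)\Big|\,dK(\alpha)\le2\sigma_i\sqrt{I(C)-I(A)}.$$

**Example 2.** Representation (16) is also exact for some non-Archimedean copulas. Take independent blocks, each with a Clayton copula and its own positive parameter. For any ordering, the distribution function of $W_k/W_{k-1}$ given $\mathbf U'$ is a fixed power function. Proposition 2.2 gives $D(C)=0$.

## Conclusion and perspectives

We have determined, to second order for large information, how much dependence an Archimedean copula can add when it is fitted through the Kendall distribution in dimension $d\ge3$. The leading factor is $d-1$. If an Archimedean copula with finite information also reproduces the Kendall distributions of sub-portfolios and their conditional versions, it adds no information. The difference in information then bounds the mean error of the resulting VaR.

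Three questions remain open. The upper bound in Theorem 2.1 contains an additive constant, and we do not know whether $M_d(x)/x$ stays bounded as $x\to0$. The counterexample with prescribed margins is proved only for $d=3$. Finally, we do not know whether the conditional constraints in Theorem 2.2 can be dropped for particular families, such as the Gumbel copulas or the Clayton copulas with positive parameter.
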